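# Fast or Accurate: The Sharp Trade-off for Localization by Hierarchies of Half-Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical localization finds a position by asking on which side of a boundary it lies. Bisecting each coordinate selects one of $N$ cells with $\log_2N$ queries. For a location uniform in a $d$-dimensional cube, however, its mean squared error is 1.42 times the Shannon bound, which nearest-neighbor partitions approach in high dimension. We determine the asymptotic price of closing this gap. Consider all trees of error-free half-space queries with $N$ leaves and average depth at most $\log_2N+Qd$. As $Q\to\infty$, their best ratio to the Shannon bound, over all $d$ and $N$, is $1+(1+o(1))(\ln\ln Q)^2/(4\ln Q)$. The lower bound holds in every dimension, and a construction matches it when $d$ is large. For a Gaussian location and a fixed target error, the best rate exceeds the rate-distortion function by a fraction $(1+o(1))\ln\ln Q/(2\ln Q)$.**

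## I. Introduction

A positioning system should be both fast and accurate. In fingerprint-based localization, nearest-neighbor search sets the standard for accuracy but is expensive. Tran and Pham [1] proposed to replace it with a hierarchy of classes, each consisting of the locations on one side of a line. Binary search on each coordinate then identifies one of $N$ cells with about $\log_2N$ classifier evaluations. In their experiments this was as accurate as nearest-neighbor search, and much faster.

Does a hierarchy have to give up any accuracy for its speed? Better training can reduce the mistakes of the classifiers, but it cannot remove the error due to the shape of the cells. Bisection produces cubes, whereas nearest-neighbor cells can be almost round. The difference is small in the plane and grows with the dimension $d$. Large $d$ arises when several users or a whole trajectory are located jointly, and when a tree replaces nearest-neighbor search in the fingerprint space itself.

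We allow any adaptive sequence of half-space queries, assume that all are answered correctly, and count each leaf of the resulting tree as a cell. We grant the tree $Q$ extra queries per coordinate beyond $\log_2N$. Our contribution is to find, with the exact leading constant as $Q\to\infty$, how much accuracy these queries can buy.

For a location uniform in a cube, the best ratio of mean squared error to the Shannon bound, over all $d$ and $N$, is

$$1+(1+o(1))\frac{(\ln\ln Q)^2}{4\ln Q}.$$

Thus hierarchies can come within any factor $1+\varepsilon$ of the ideal accuracy in high dimension. The number of extra queries per coordinate that is necessary and sufficient for this is $\exp\{(1+o(1))\ln^2(1/\varepsilon)/(4\varepsilon)\}$. We obtain the corresponding law for a Gaussian location as well.

One mechanism explains both laws. Nearly round cells require nearly all information to come from improbable answers. Each improbable answer confines the location to a thin slab, which spoils the roundness. The query budget limits how improbable the answers can be, and so forces many such slabs.

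Earlier work is reviewed in §II. The construction is given in §III and the lower bound in §IV. In §V we evaluate both for uniform and Gaussian locations, and §VI concludes.

## II. Related Work

Nearest-neighbor fingerprinting goes back to Radar [2], and classification-based alternatives were studied in [3]. The analysis in [1] bounds the error of one hierarchy, coordinate bisection, in terms of the error of its classifiers. We take perfect classifiers and optimize over all hierarchies.

In source coding, such a hierarchy is a tree-structured vector quantizer with hyperplane splits; see the survey [4]. Unrestricted quantizers come within a factor $1+O(\ln d/d)$ of the Shannon bound at high resolution [5]. For trees, random projections [6] and adaptive one-bit measurements [7] give errors that decay exponentially with the depth. These guarantees lose a constant factor in the exponent, so they do not address the gap studied here. Quantizers with a limited number of fixed comparators are considered in [8].

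The closest constructions are the successive encoders of Venkataramanan, Sarkar and Tatikonda [9] and of No and Weissman [10]. They repeatedly select a direction that is exceptionally well correlated with the residual. For Gaussian sources they approach the rate-distortion function in polynomial time, with a gap of order $\ln\ln d/\ln d$. We borrow their idea, with a threshold in place of a maximum. We add a step that measures and removes each selected direction, which yields the sharp constant at high resolution. To our knowledge, no lower bound of this order was known for general hyperplane trees.

Our lower bound uses Eldan's stochastic localization [11], his time-change comparison with a Gaussian half-space [12], and the localization lemma of Lovász and Simonovits [13]. Its main new ingredient is Proposition IV.1, which charges every improbable answer to the inefficiency of the tree.

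## III. Proposed Technique

The location is a random vector $X\in\mathbb R^d$. A *hierarchy* is a finite binary tree. Each internal node $v$ asks whether $\langle\theta_v,X\rangle>c_v$, and each leaf carries an estimate. Let $W$ be the leaf reached and $\hat X$ its estimate. Let $N$ be the number of leaves, $m$ the expected number of queries, and $D=\mathbb E|X-\hat X|^2/d$ the error. The hierarchy has *budget* $Q$ if

$$m\le\log_2N+Qd .$$

Throughout, $Q$ exceeds a sufficiently large absolute constant and $L=\ln Q$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute. Entropy $H$ and differential entropy $h$ are in nats. We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$.

Let $G$ be standard normal, with density $\varphi$, tail $\bar\Phi$, and hazard rate $\lambda=\varphi/\bar\Phi$. We use the following standard facts.

- The function $\lambda$ is increasing, and $\max(t,3/4)\le\lambda(t)\le t+1/t$ for $t>0$.
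- Given $G>t$, the overshoot $G-t$ is stochastically dominated by an exponential variable of rate $\lambda(t)$, and $G^2$ has mean $1+t\lambda(t)$.
- For $t\ge1$, $-\ln\bar\Phi(t)=t^2/2+\ln t+O(1)$.

### A. The Conventional Hierarchy

We have $h(X\mid W)=h(X)-H(W)$, and Gaussians maximize entropy for a given variance. This gives the Shannon bound

$$\ln N\ge H(W)\ge h(X)-\tfrac d2\ln(2\pi eD).\tag{1}$$

For $X$ uniform in $[0,1]^d$, it says that the *error ratio*

$$\Gamma=2\pi e\,N^{2/d}D$$

is at least 1. Bisecting every coordinate $k$ times gives $m=\log_2N$ and $\Gamma=2\pi e/12\approx1.42$.

Any hierarchy for the cube can be *refined*: bisect every coordinate $k$ times, then run a scaled copy of the hierarchy in the selected subcube. This divides $D$ by $4^k$ and changes neither $\Gamma$ nor $m-\log_2N$.

### B. A Hierarchy of Rare Answers

Fix $0<R\le5\ln L$. We aim to locate a point $x$ with $|x|^2\approx e^{2R}d$ to within squared error about $d$. Define $t$ by $\bar\Phi(t)=1/Q$, and put $\lambda=\lambda(t)$ and $\gamma=2/(t\lambda)$. Then

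$$L=1/\gamma+\ln t+O(1),\qquad \ln t=\tfrac12\ln L+O(1).\tag{2}$$

There are $K$ rounds, where $K$ is large but independent of $d$. Put

$$\alpha=\frac{e^{2R/K}-1}{t\lambda},\qquad s_j=e^{R(1-j/K)}.$$

*1) Preparation:* For each round, draw an independent list of standard Gaussian vectors in $\mathbb R^d$.

*2) Positioning:* Maintain a subspace $E$ of unresolved directions, initially $\mathbb R^d$. In round $j=0,\dots,K-1$, let $k=\dim E$, $n=\lfloor\alpha k\rfloor$ and $s=s_j$. Project the list of this round onto $E$, and perform three steps.

- *Search.* For successive vectors $g$ of the list, ask whether $\langle g,x\rangle/\sqrt k>ts$. Stop when $n$ vectors have received the answer "yes". At most $2Qn$ queries are allowed.
- *Measure.* For each of these $n$ vectors, repeat the query with thresholds $ts+1,ts+2,\dots$ until the first "no". The midpoint of the resulting interval gives $\langle g,x\rangle/\sqrt k$ to within $1/2$. At most $2(1+s/t)n$ queries are allowed in total.
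- *Remove.* Estimate the projection of $x$ onto the span of these vectors by solving the $n$ measured linear equations. Replace $E$ by the orthogonal complement of that span in $E$.

The output is the sum of the estimated projections. If a step cannot finish within its allowance, stop and output 0.

### C. Error Analysis

Let $d\to\infty$ with $Q,R,K$ fixed, and suppose that $|x|^2/d\to e^{2R}$. Let $z$ be the projection of $x$ onto $E$. We show by induction that $|z|^2/k\to s_j^2$ in probability at the start of round $j$.

The answers in a round depend only on the standard normal variables $\langle g,z\rangle/|z|$. A vector is selected when this variable exceeds $ts\sqrt k/|z|$, which tends to $t$. By the law of large numbers, the search uses $(Q+o(1))n$ queries and the measurement uses at most $(1+s/t+o(1))n$. Both steps therefore finish with probability tending to 1.

Let $y\in\mathbb R^n$ list the values $\langle g,z\rangle/|z|$ of the selected vectors. Then $|y|^2/n\to1+t\lambda$. The components of these vectors orthogonal to $z$ are still independent Gaussians. Hence their Gram matrix is $yy^{\mathsf T}+\Omega$, where $\Omega$ is a Wishart matrix with $k-1$ degrees of freedom, independent of $y$.

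We use two facts about $\Omega$. First, $|y|^2/(y^{\mathsf T}\Omega^{-1}y)$ has the $\chi^2_{k-n}$ distribution [14]. Second, the smallest eigenvalue of $\Omega/k$ is at least $(1-\sqrt\alpha)^2-o(1)$ with probability tending to 1 [15].

By the first fact and the rank-one inversion formula, the new projection $z'$ satisfies

$$\frac{|z'|^2}{|z|^2}=1-y^{\mathsf T}(yy^{\mathsf T}+\Omega)^{-1}y=\frac1{1+y^{\mathsf T}\Omega^{-1}y}\longrightarrow\frac{1-\alpha}{1+\alpha t\lambda}.$$

Thus $|z'|^2/(k-n)\to s_j^2e^{-2R/K}=s_{j+1}^2$, which completes the induction.

Take $K$ large enough that $\alpha\le1/16$. By the second fact, the Gram matrix divided by $k$ has all eigenvalues at least $1/4$, with probability tending to 1. The removed projection is then estimated with squared error at most $4\cdot n/4=n$. The final subspace contributes $(1+o(1))\dim E$, because $s_K=1$. The total squared error is therefore at most $(1+o(1))d$.

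It remains to count leaves. There are at most $(eM/n)^n$ binary strings of length $M\ge n$ with at most $n$ ones. After padding, the search therefore has at most $(2eQ)^n$ outcomes and the measurement at most $(2e(1+s/t))^n$, including the unfinished ones. Consequently,

$$\frac{\ln N}d\le\sum_{j<K}\alpha(1-\alpha)^j\big[L+(\ln s_j-\ln t)_++C\big]+o(1).$$

As $K\to\infty$ we have $\alpha\sim\gamma R/K$, and the sum tends to

$$\int_0^R\gamma e^{-\gamma(R-u)}\big[L+(u-\ln t)_++C\big]\,du .$$

By (2), the bracket equals $1/\gamma+u+(\ln t-u)_++O(1)$. Its first two terms contribute exactly

$$\int_0^Re^{-\gamma(R-u)}(1+\gamma u)\,du=R.$$

Since $\gamma=1/L+O(\ln L/L^2)$, the other terms contribute at most $(F(R)+CR)/L$, where

$$F(R)=\int_0^R\big(\tfrac12\ln L-u\big)_+\,du.\tag{3}$$

Fix $K$ so that the sum is within $R/L$ of its limit and $\alpha K\le2\gamma R$. Every path selects at most $2\gamma Rd$ vectors, and the allowance per vector is at most $3Q$ queries. Since $6\gamma R\le1$, the depth is at most $Qd$. We have proved the following.

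**Proposition III.1 (Construction).** *Fix $Q$ and $0<R\le5\ln L$. For all large $d$ there is a random hierarchy of depth at most $Qd$ with*

$$\frac{\ln N}d\le R+\frac{F(R)+CR}L$$

*and the following property as $d\to\infty$. If $X$ is independent of the hierarchy and $|X|^2/d\to e^{2R}$ in probability, then $|X-\hat X|^2\le(1+o(1))d$ with probability $1-o(1)$.*

## IV. Optimality Analysis

We now consider an arbitrary hierarchy, in any dimension, and any $X$ with a log-concave density. Queries whose answer is almost surely determined can be deleted. Choose the unit of length so that $D\le1$, and define the *redundancy* $r\ge0$ by

$$dr=H(W)-h(X)+\tfrac d2\ln(2\pi e)=\tfrac d2\ln(2\pi e)-h(X\mid W).$$

### A. Preliminaries

We examine the hierarchy through a noisy copy of the location, $Y_\sigma=X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. Let $\pi_v$ be the probability of reaching the internal node $v$. Let $p_v$ be the probability of "yes" at $v$, given $Y_\sigma$ and given that $v$ is reached. For a function $u$ on $[0,1]$, put

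$$\langle u\rangle_\sigma=\sum_v\pi_v\,\mathbb E[u(p_v)\mid v\text{ is reached}].$$

In this section, $q$ and $t$ denote the functions of $p$ given by $q=\min(p,1-p)=\bar\Phi(t)$. The binary entropy $H_2$ satisfies

$$q\le H_2\le q\ln(e/q)\le Cq(1+t)^2.$$

An answer has *surprise* $T$ if its conditional probability is $\bar\Phi(T)$. For $b>0$, the expected number of answers on the path with surprise at least $b$ is

$$\nu_\sigma(b)=\langle q\,\mathbf 1[t\ge b]\rangle_\sigma .$$

By the chain rule, $\langle H_2\rangle_\sigma=H(W\mid Y_\sigma)=H(W)-h(Y_\sigma)+h(Y_\sigma\mid W)$. Also $h(Y_\sigma)\ge h(X)$, and

$$\tfrac d2\ln(2\pi e\sigma^2)\le h(Y_\sigma\mid W)\le\tfrac d2\ln\big(2\pi e(1+\sigma^2)\big).\tag{4}$$

Define

$$\rho(\sigma)=\ln\sigma-\frac{h(Y_\sigma)-h(X)}d\le\ln\sigma .$$

It follows that

$$d\rho(\sigma)\le\langle H_2\rangle_\sigma\le d\,(r+\sigma^2/2).\tag{5}$$

For a positive definite matrix $A$, call a density *$A$-log-concave* if it is $e^{-x^{\mathsf T}Ax/2}$ times a log-concave function. This property survives conditioning on a half-space. Suppose that $V$ has such a density, and put $s^2=\theta^{\mathsf T}A^{-1}\theta$ for some $\theta\ne0$. Then $\langle\theta,V\rangle$ is $s^{-2}$-log-concave [16], so it is an increasing $s$-Lipschitz function of a standard normal variable $G$ [17]. This has three consequences.

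(a) $\operatorname{Cov}V\preceq A^{-1}$.

(b) If an event $B$ has probability $\bar\Phi(T)$, then $|\operatorname{Cov}(\langle\theta,V\rangle,\mathbf 1_B)|\le s\varphi(T)$.

(c) If $\{\langle\theta,V\rangle>c_0\}$ has probability $\bar\Phi(T)$, then the variance of $\langle\theta,V\rangle$ given this event is at most $2s^2/\max(1,T)^2$.

Here (a) holds because an $s$-Lipschitz function of $G$ has variance at most $s^2$. For (b), the covariance is largest when $B=\{G>T\}$. It does not decrease when $\langle\theta,V\rangle$ is replaced by $sG$, since their difference $sG-\langle\theta,V\rangle$ is nondecreasing in $G$. The same applies to $-\theta$. For (c), apply (a) to the conditioned law if $T\le1$, and use the overshoot bound if $T>1$.

### B. The Cost of a Surprise

We first show that an answer of surprise $T$ costs about $\ln T$ in total redundancy. The difficulty is that many answers might make the cell thin in the same direction. We handle this by tracking a determinant.

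Fix $0<\sigma\le1$ and write $Y=Y_\sigma$. For $v$ on the path, let $P_v=\bar\Phi(T_v)$ be the probability of the actual answer, given $Y$ and the earlier answers. Call $v$ *marked* if $T_v\ge e^3$. Let $n$ be the number of marked nodes, and let $\sum^*$ denote a sum over them.

Introduce an observer who sees $Y$, then the answers in order, and who takes one extra measurement after each marked answer. The observer maintains a matrix $A$, initially $\sigma^{-2}\mathrm{Id}$, for which its posterior is $A$-log-concave. Let $\tilde P_v=\bar\Phi(\tilde T_v)$ be the probability that it assigned to the actual answer at $v$. After a marked answer, it sets

$$\kappa_v=\max(1,\tilde T_v),\qquad s^2=\theta_v^{\mathsf T}A^{-1}\theta_v,$$

and measures $\langle\theta_v,X\rangle$ with fresh Gaussian noise of variance $s^2/\kappa_v^2$.

This measurement adds $\kappa_v^2\theta_v\theta_v^{\mathsf T}/s^2$ to $A$, and so multiplies $\det A$ by $1+\kappa_v^2$. By (c), its signal-to-noise ratio is at most 2. It therefore carries at most $\frac12\ln3<1$ nat of information about $X$.

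Let $\mathcal S$ denote all the extra measurements, and put

$$\Delta=\mathbb E\sum_v\ln(\tilde P_v/P_v),$$

where the sum is over the whole path. The chain rule gives

$$I(X;W,\mathcal S\mid Y)\le\mathbb E\sum_v\ln\frac1{\tilde P_v}+\mathbb En,\qquad I(X;W\mid Y)=\mathbb E\sum_v\ln\frac1{P_v}.$$

Hence $I(X;\mathcal S\mid W,Y)\le\mathbb En-\Delta$. Put $\beta=1+\sigma^{-2}$ and $h_0=\frac d2\ln(2\pi e/\beta)$. By (4),

$$h(X\mid W,Y)=h(X\mid W)+h(\sigma Z)-h(Y\mid W)\ge h_0-dr .$$

Therefore

$$h(X\mid W,Y,\mathcal S)\ge h_0-dr-\mathbb En+\Delta.\tag{6}$$

We next bound the same entropy from above. Write the final matrix as $A=\sigma^{-2}\mathrm{Id}+M$, where $M\succeq0$ has rank at most $n$. Let $\Sigma$ be the final posterior covariance. By (a),

$$\operatorname{tr}(M\Sigma)\le\operatorname{tr}(MA^{-1})\le n.$$

The estimate $(\hat X+\sigma^{-2}Y)/\beta$ has mean squared error at most $d/\beta$, so $\mathbb E\operatorname{tr}\Sigma\le d/\beta$. Compare the posterior with the Gaussian that has the same mean and inverse covariance $\beta\,\mathrm{Id}+M$. Nonnegativity of relative entropy gives

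$$h(X\mid W,Y,\mathcal S)\le h_0-\tfrac12\mathbb E\ln\det(\mathrm{Id}+M/\beta)+\tfrac12\mathbb En .$$

Since $\beta\le2\sigma^{-2}$,

$$\det(\mathrm{Id}+M/\beta)\ge2^{-n}\det(\mathrm{Id}+\sigma^2M)=2^{-n}\prod\nolimits^*(1+\kappa_v^2).$$

Combining these bounds with (6), we obtain

$$\mathbb E\sum\nolimits^*\ln\kappa_v+\Delta\le dr+2\,\mathbb En.\tag{7}$$

The observer may be less surprised by an answer than we are, but $\Delta$ pays for the difference. If $T_v>\kappa_v$, then

$$\ln\frac{T_v}{\kappa_v}\le\int_{\kappa_v}^{T_v}\lambda(x)\,dx=\ln\frac{\bar\Phi(\kappa_v)}{P_v}\le\ln\frac{\tilde P_v}{P_v}.$$

So $\ln T_v\le\ln\kappa_v+\ln_+(\tilde P_v/P_v)$ at every marked node.

Given the observer's past, at most one answer at a node would be marked. Let $\tilde P$ and $P$ be its two probabilities. The node's conditional contribution to $\Delta$ is the relative entropy between the corresponding Bernoulli laws. This is nonnegative and at least $\tilde P\ln(\tilde P/P)-\tilde P$. Summing over nodes,

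$$\mathbb E\sum\nolimits^*\ln_+(\tilde P_v/P_v)\le\Delta+\mathbb En .$$

With (7), this gives $\mathbb E\sum^*(\ln T_v-3)\le dr$, which is the following statement.

**Proposition IV.1 (Cost of Surprises).** *For every $0<\sigma\le1$,*

$$\int_{e^3}^\infty\nu_\sigma(b)\,\frac{db}b\le dr .$$

### C. Changing the Noise Level

We next transfer information between noise levels. Fix a node, condition on reaching it, and fix one of its answers. Realize all the noisy copies together as $Y_\sigma=X+B_\tau/\tau$, where $\tau=\sigma^{-2}$ and $B$ is a Brownian motion. The posterior given the observations up to time $\tau$ depends only on the last one, and is $\tau\,\mathrm{Id}$-log-concave.

The posterior probability $P=\bar\Phi(T)$ of the chosen answer is a continuous martingale in $\tau$. By the filtering equation, which underlies [11], its diffusion coefficient is the posterior covariance of $X$ with the indicator of that answer. Thus (b) bounds its quadratic variation:

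$$d[P]\le\varphi(T)^2\,d\tau/\tau.\tag{8}$$

*1) Noise below 1:* Let $q_0=\bar\Phi(e^4)$. Choose a concave $C^2$ function $u$ on $[0,1]$, symmetric about $1/2$, that equals $q$ for $q\le q_0/2$ and is constant for $q\ge q_0$. Then

$$cq\le u\le q,\qquad -u''\varphi(t)^2\le Cq\,\mathbf 1[t\ge e^4].$$

Itô's formula and (8), summed over the nodes, give

$$\langle u\rangle_1\le\langle u\rangle_{L^{-1/2}}+C\int_{L^{-1/2}}^1\nu_\sigma(e^4)\,\frac{d\sigma}\sigma .$$

Proposition IV.1 implies $\nu_\sigma(e^4)\le dr$, and (5) bounds the first term. Hence

$$\langle q\rangle_1\le Cd\,(r\ln L+1/L).\tag{9}$$

*2) Noise above 1:* Let $\sigma\ge2$. Condition on the observations up to noise level $\sigma$, and suppose that $P=\bar\Phi(T_0)$ there, with $T_0\ge0$. Let $P'$ be the value of $P$ at noise level 1.

Following [12], use the clock $\vartheta=\int d[P]/\varphi(T)^2$. By Itô's formula and the Dambis–Dubins–Schwarz theorem, in this clock $T$ solves

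$$dT=dw+\tfrac12T\,d\vartheta$$

for a Brownian motion $w$. By (8), noise level 1 is reached at a stopping time $\vartheta\le2\ln\sigma$. Continue the solution until $\vartheta=2\ln\sigma$. Its value $S$ at that time is normal, with mean $\sigma T_0$ and variance $\sigma^2-1$. Since $\bar\Phi(T)$ is a bounded martingale, optional stopping gives

$$\mathbb E\,u(P')\ge\mathbb E\,u(\bar\Phi(S))\quad\text{for every continuous concave }u.\tag{10}$$

To evaluate the right side, write $\bar\Phi(S)=\Pr(Z'>S\mid S)$ for an independent standard normal $Z'$. Rotating the two underlying normal variables yields independent standard normals $G,G'$ with

$$Z'-S=\sigma(G-T_0),\qquad S=G/\sigma+\sqrt{1-\sigma^{-2}}\,G'-\sigma(G-T_0).$$

Therefore, for every $x$,

$$\mathbb E[\bar\Phi(S);\,S\ge x]=\bar\Phi(T_0)\Pr(S\ge x\mid G>T_0).\tag{11}$$

We apply (10) and (11) twice. First take $u=q$. We have $S\ge0$ whenever $G'\ge2$ and $0<G-T_0\le1/\sigma$. The overshoot bound gives

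$$\mathbb E\,q(P')\ge c\,\bar\Phi(T_0)\min\{1,(1+T_0)/\sigma\}.$$

If $\sigma\le a$ and $T_0\le a$, the right side is at least $c\,a^{-2}H_2(P)$. Apply this to the less likely answer at each node and sum, obtaining

$$\langle H_2\mathbf 1[t\le a]\rangle_\sigma\le Ca^2\langle q\rangle_1 .$$

Second, let $b\ge1$ and $T_0\ge4b\sigma$, and take $u(p)=\min\{p,\bar\Phi(2b)\}$. Given $G>T_0$, the event $S<2b$ requires $G'<-b$ or $G-T_0>b/\sigma$. Its conditional probability is thus at most $2e^{-b^2/2}$. Also,

$$u(p)\le p\,\mathbf 1[p\le\bar\Phi(b)]+e^{-b^2/2}p,$$

because $\bar\Phi(2b)/\bar\Phi(b)\le e^{-3b^2/2}$. Since $\mathbb EP'=P$, we get

$$\mathbb E[P';\,P'\le\bar\Phi(b)]\ge(1-3e^{-b^2/2})P.$$

Summing over nodes and answers, and recalling (9), we arrive at the next result.

**Proposition IV.2 (Persistence).** *For $2\le\sigma\le a$ and $b\ge1$,*

$$\langle H_2\mathbf 1[t\le a]\rangle_\sigma\le Ca^2d\,(r\ln L+1/L),\qquad \nu_1(b)\ge(1-3e^{-b^2/2})\,\nu_\sigma(4b\sigma).$$

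### D. The Role of the Query Budget

We now show that extremely rare answers carry little entropy. This needs care, because the $\log_2N$ queries outside the budget $Qd$ can be arbitrarily numerous. For $\Lambda\ge2$, put

$$\omega=(H_2-\Lambda q)_+,\qquad \delta(p)=\ln2-H_2(p).$$

We claim that at every node, with $p=p_v$ and $\bar p=\mathbb Ep$,

$$\mathbb E\,\omega(p)\le44e^{-\Lambda}\big(\mathbb Eq+\delta(\bar p)\big).\tag{12}$$

Let $f$ be the density of $Y_\sigma$ given that the node is reached. The functions $f$, $fp$ and $f(1-p)$ are positive, continuous and log-concave, since they are Gaussian convolutions of log-concave functions.

*1) On a segment:* Suppose first that $f$ is a continuous density on $[0,1]$, that $p:[0,1]\to(0,1)$ is continuous, and that $f$, $fp$ and $f(1-p)$ are log-concave. Let $\mu=\mathbb Eq$ and $\eta=e^{1-\Lambda}$. We have

$$\omega\le q\ln_+(\eta/q)\le e^{-\Lambda}.$$

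Since $\delta(\bar p)\ge2(\bar p-\frac12)^2$, (12) is immediate unless $\mu<1/8$ and $1/4\le\bar p\le3/4$. Assume these conditions.

Any continuous log-concave function $g$ on a segment satisfies

$$\int_{\{g\le x\max g\}}g\le x\int g\qquad(x>0).\tag{13}$$

Indeed, let $y^*$ be a mode, and let $y\ge y^*$ be the first point with $g(y)\le x\max g$. Then $g(y+s)\le x\,g(y^*+s)$ for $s\ge0$. Integrate this, and argue likewise to the left of $y^*$.

Take $g=fq$, which is log-concave as the minimum of $fp$ and $f(1-p)$. On the interval $\{f>2\max g\}$, the function $p$ stays on one side of $1/2$. By (13) applied to $f$,

$$\tfrac14\le\min(\bar p,1-\bar p)\le\mu+2\max g/\max f .$$

Hence $\max f\le16\max g$. So $q\le x$ implies $g\le16x\max g$, and (13) gives $\int_{\{q\le x\}}g\le16x\mu$. Consequently,

$$\mathbb E\,\omega\le\int_0^\eta\Big(\int_{\{q\le x\}}g\Big)\frac{dx}x\le16\eta\mu\le44e^{-\Lambda}\mu .$$

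*2) In $\mathbb R^d$:* The localization lemma [13] states the following. If two continuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals along some segment, possibly degenerate, against a weight $\ell^{d-1}$ with $\ell$ affine and nonnegative.

Put $\psi=e^\Lambda\omega/44-q$, and suppose that $\mathbb E\psi(p)>\delta(\bar p)$. Since $0<\bar p<1$, there is a $J$ with $\delta(x)\le\delta(\bar p)+J|x-\bar p|$ on $[0,1]$. Apply the lemma to the two functions

$$f\cdot\big[\psi(p)-\delta(\bar p)\pm J(p-\bar p)\big].$$

Let $\mathbb E'$ denote expectation under the normalized density $f\ell^{d-1}$ on the resulting segment. Then

$$\mathbb E'\psi(p)>\delta(\bar p)+J|\mathbb E'p-\bar p|\ge\delta(\mathbb E'p).$$

The weight preserves log-concavity, so this contradicts the segment case. This proves (12).

Finally, $\sum_v\pi_v=m$ and $\sum_v\pi_vH_2(\bar p_v)=H(W)$. Summing (12) gives the following.

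**Proposition IV.3 (Very Rare Answers).** *For $\sigma>0$ and $\Lambda\ge2$,*

$$\langle(H_2-\Lambda q)_+\rangle_\sigma\le44e^{-\Lambda}\big(\langle H_2\rangle_\sigma+m\ln2-H(W)\big).$$

### E. The Lower Bound

Assume that $m\ln2-H(W)\le Qd$, and put

$$a=\frac{\sqrt L}{\ln^2L},\qquad\sigma_*=\frac{\sqrt L}{\ln^3L},\qquad\Lambda=L+\ln L .$$

Suppose for now that $r\le\ln^2L/L$, and let $2\le\sigma\le\sigma_*$. We split the entropy as

$$H_2\le H_2\mathbf 1[t\le a]+\Lambda q\,\mathbf 1[t\ge a]+(H_2-\Lambda q)_+ .$$

By Proposition IV.2, the first term contributes at most $Cd/\ln L$ to $\langle H_2\rangle_\sigma$. By (5) we have $\langle H_2\rangle_\sigma\le Qd$, so Proposition IV.3 bounds the contribution of the last term by $88d/L$. The lower bound in (5) now gives

$$\Lambda\,\nu_\sigma(a)\ge d\,\big(\rho(\sigma)-C/\ln L\big).$$

Take $b=a/(4\sigma)$. Then $b\ge\frac14\ln L$, so $b\ge e^3$ and $3e^{-b^2/2}\le1/L$. Use Proposition IV.2 again, together with $\rho(\sigma)\le\ln L$ and $L/\Lambda\ge1-\ln L/L$. This yields

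$$L\,\nu_1\!\Big(\frac a{4\sigma}\Big)\ge d\,\big(\rho(\sigma)-C/\ln L\big).$$

Integrate against $d\sigma/\sigma$ over $[2,\sigma_*]$ and apply Proposition IV.1 at noise level 1. The result is the inequality below. If $r>\ln^2L/L$, that inequality holds trivially, because $\rho(\sigma)\le\ln\sigma$.

**Proposition IV.4 (Bound on Redundancy).** *Let $X$ have a log-concave density in any dimension. Every hierarchy with $D\le1$ and $m\ln2-H(W)\le Qd$ satisfies*

$$r\ge\frac1L\left[\int_2^{\sqrt L/\ln^3L}\rho(\sigma)\,\frac{d\sigma}\sigma-C\right].$$

## V. Evaluation of the Bounds

One observation links Proposition IV.4 to the budget. In units where $D\le1$, define $r_N$ like $r$, with $\ln N$ in place of $H(W)$. Then $r_N\ge r\ge0$. If the hierarchy has budget $Q$ and $r_N\le1$, then

$$m\ln2-H(W)\le d+Qd\ln2\le Qd.$$

If $r_N>1$, it already exceeds the bound of the proposition. So that bound holds for $r_N$ in every hierarchy with budget $Q$.

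### A. Results for a Uniform Location

*1) Lower bound:* Here $\Gamma=e^{2r_N}$ when $D=1$. Refine the hierarchy as in §III-A, and rescale so that $D=1$. This preserves $\Gamma$ and the budget, and makes the side $\ell$ of the cube arbitrarily large.

For $U$ uniform in $[0,1]$, comparison with the density proportional to $\exp\{-\operatorname{dist}(y,[0,1])^2/\epsilon\}$ gives

$$h(U+\epsilon G)\le\ln(1+\sqrt{\pi\epsilon})+\epsilon .$$

Taking $\epsilon=\sigma/\ell$ shows that $\rho(\sigma)\to\ln\sigma$ uniformly on $[2,\sigma_*]$ as $\ell\to\infty$. Hence

$$\tfrac12\ln\Gamma\ge\frac{\frac12\ln^2\sigma_*-C}L=\frac{\ln^2L}{8L}-O\!\Big(\frac{\ln L\,\ln\ln L}L\Big).$$

*2) Upper bound:* We place the cube at random inside a large ball. Let $X$ be uniform in $[-\ell/2,\ell/2]^d$, with $\ell=L^2$. Let $V$ be independent and uniform in the centered ball $\mathcal B$ of radius $L^3\sqrt d$. Then

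$$|X+V|^2/d\to e^{2R}\text{ in probability},\qquad R=3\ln L+O(L^{-2}).$$

Apply Proposition III.1 to $X+V$, noting that $F(R)=\frac18\ln^2L$. For each value of $V$, translation gives a hierarchy for $X$.

Let $\mathcal C$ be the set of points within distance $2\sqrt d$ of the cube. Call a leaf *relevant* if its translated estimate lies in $\mathcal C$. A successful run ends at a relevant leaf. The expected number of relevant leaves is at most $N\operatorname{vol}\mathcal C/\operatorname{vol}\mathcal B$. We have

$$\operatorname{vol}\mathcal C\le e^{4d/L}\int e^{-\operatorname{dist}(x,\,\text{cube})^2/L}\,dx=e^{4d/L}(\ell+\sqrt{\pi L})^d\le\ell^de^{Cd/L},$$

$$\tfrac1d\ln\operatorname{vol}\mathcal B\to3\ln L+\tfrac12\ln(2\pi e).$$

By Markov's inequality, we can fix $V$ and the hierarchy so that the number of relevant leaves and the failure probability are each at most three times their means.

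Replace every maximal subtree without relevant leaves by one leaf, and project all estimates onto the cube. At most $Qd+1$ leaves remain per relevant leaf. Projection does not increase the error, and failures contribute $o(1)$ to $D$. Thus $D\le1+o(1)$, and the new number of leaves $N'$ satisfies

$$\frac{\ln N'}d\le\ln\ell-\tfrac12\ln(2\pi e)+\frac{\ln^2L}{8L}+O\!\Big(\frac{\ln L}L\Big)+o(1).$$

After rescaling to the unit cube, this matches the lower bound.

**Theorem V.1 (Uniform Location).** *Let $\Gamma(Q)$ be the infimum of $2\pi eN^{2/d}D$ over all dimensions $d$ and all half-space hierarchies with budget $Q$, for $X$ uniform in $[0,1]^d$. As $Q\to\infty$,*

$$\Gamma(Q)=1+\frac{(\ln\ln Q)^2}{4\ln Q}\left(1+O\!\Big(\frac{\ln\ln\ln Q}{\ln\ln Q}\Big)\right).$$

*The upper bound is achieved in every sufficiently large dimension, depending on $Q$. It is achieved at arbitrarily fine resolution, with every path of length at most $\log_2N+Qd$.*

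### B. Results for a Gaussian Location

Let $X$ be standard Gaussian and let the target error be $e^{-2R}$, so that $R$ is the rate-distortion function. Scale $X$ by $e^R$. With $u=\ln\sigma$,

$$\rho(\sigma)=-\tfrac12\ln\big(e^{-2u}+e^{-2R}\big)\ge\min(u,R)-\tfrac12e^{-2|u-R|}.$$

The integral in Proposition IV.4 is therefore at least

$$\int_0^{\ln\sigma_*}\min(u,R)\,du-1=\int_0^R(\ln\sigma_*-u)_+\,du-1\ge F(R)-3R\ln\ln L-1 .$$

For the upper bound, scale $X$ by $e^{R'}$ instead, where $R'=R+1/L$, and apply Proposition III.1 with $R'$. Project the estimates onto the ball of radius $2e^{R'}\sqrt d$. The normalized squared errors are then uniformly integrable, so failures contribute $o(1)$. In the original units, some realization of the hierarchy has error at most $(1+o(1))e^{-2R'}$, which is below $e^{-2R}$ for large $d$.

**Theorem V.2 (Gaussian Location).** *Let $R_Q$ be the infimum of $(\ln N)/d$ over all dimensions and all half-space hierarchies with budget $Q$ and error at most $e^{-2R}$, for standard Gaussian $X$. For large $Q$, uniformly in $0<R\le4\ln\ln Q$,*

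$$R_Q=R+\frac1{\ln Q}\left[\int_0^R\big(\tfrac12\ln\ln Q-u\big)_+\,du+O(1+R\ln\ln\ln Q)\right].$$

*In particular, for fixed $R$ and $Q\to\infty$,*

$$R_Q=R\left(1+(1+o(1))\frac{\ln\ln Q}{2\ln Q}\right).$$

### C. Remarks

(1) The integral (3) has a simple meaning. Each nat of rate per coordinate requires about $d/L$ rare answers. An answer received when the uncertainty is $e^u$ times the final error leaves a slab of relative width about $e^u/\sqrt L$. It wastes about $(\frac12\ln L-u)_+$ nats. Only the last $\frac12\ln L$ nats incur this waste, which is why the loss for the cube does not grow with the resolution.

(2) Polynomially many extra queries cannot reproduce nearest-neighbor accuracy. Fix $k>0$. By Theorem V.1, a hierarchy for the cube with $m\le\log_2N+d^{1+k}$ has

$$\Gamma-1\ge(1-o(1))\frac{(\ln\ln d)^2}{4k\ln d}\qquad(d\to\infty).$$

Nearest-neighbor partitions achieve $O(\ln d/d)$ at high resolution [5].

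(3) The theorems are asymptotic in $Q$ and give no useful numerical prediction for a single user on a planar floor. They do not cover curved class boundaries or classifier mistakes. Leaves with the same estimate are counted separately.

## VI. Conclusions

In high dimension, a hierarchy of error-free half-space queries can approach the accuracy of the best partition with the same number of cells. For uniform and Gaussian locations, we have determined the leading term of the remaining loss as the query budget grows. In both cases a simple rule is asymptotically optimal: wait for a rare answer, measure its direction, and remove that direction. Our analysis leaves open the exact trade-off for small budgets. In particular, it does not decide whether the coordinate bisection of [1] is the best hierarchy with $\log_2N$ queries in every dimension.

## References

[1] D. A. Tran and C. Pham, "Fast and accurate indoor localization based on spatially hierarchical classification," in *IEEE MASS*, 2014.

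[2] P. Bahl and V. N. Padmanabhan, "RADAR: An in-building RF-based user location and tracking system," in *IEEE INFOCOM*, 2000.

[3] M. Brunato and R. Battiti, "Statistical learning theory for location fingerprinting in wireless LANs," *Comput. Netw.*, vol. 47, 2005.

[4] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[6] S. Dasgupta and Y. Freund, "Random projection trees for vector quantization," arXiv:0805.1390, 2008.

[7] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] J. Chataignon and S. Rini, "Comparison-limited vector quantization," arXiv:1905.05401, 2019.

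[9] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] A. No and T. Weissman, "Rateless lossy compression via the extremes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[12] R. Eldan, "A two-sided estimate for the Gaussian noise stability deficit," *Invent. Math.*, vol. 201, 2015.

[13] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Struct. Algorithms*, vol. 4, 1993.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

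[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[17] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.
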